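# Maximizing visibility with a team of observers: exponentially long ascents and hardness of local optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study $k$ mobile observers in a simple polygon with $n$ vertices that move so that the area they jointly see never decreases. We show that, for $k_0\le k\le\sqrt n$ with $k_0$ an absolute constant, the worst-case distance to a local maximum is $n^{\Theta(k)}$ times the diameter. For suitable $k$ proportional to $n$, it is at least exponential in $n$. The worst case is over polygons and initial configurations, and the lower bound applies to every motion, even one planned centrally with a map. With $k$ part of the input, it is PLS-hard to find a local maximum at least as good as a given configuration. It is also PSPACE-hard to decide whether monotone motion can raise the visible fraction from at most $\epsilon$ to at least $1-\epsilon$. The lower bounds follow from a construction that realizes a class of piecewise linear functions exactly as visible area.**

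## I. INTRODUCTION

Place $k$ point robots in a simple polygon and let them move so that the area they see together never decreases. How far must they travel to reach a local maximum of this area? For one robot, Ganguli, Cortés and Bullo [1] designed a nonsmooth gradient flow along which the visible area is monotone, and they proposed teams as the next problem. We keep their model of first-order dynamics and omnidirectional sensors of unlimited range. We place no restriction on memory, communication or knowledge of the environment. Our lower bounds therefore apply to every monotone extension of their algorithm.

For one observer, the best location can be approximated in near-quadratic time [2]. The analysis of [1] was recently extended to polygons with holes and to limited sensors, with a randomized algorithm that converges to local optima [3]. Sufficiently large teams can achieve full coverage by building a partition of the environment [4], a method that does not ascend the visible area. Minimizing the number of guards is NP-hard [5] and $\exists\mathbb R$-complete [6]. From [6] we take the idea of encoding real variables by guards confined to segments. These hardness results concern global optima, and they leave open whether local improvement is efficient.

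Our work also draws on local search and on the geometry of descent curves. Exponentially long improving sequences are known for discrete problems [7], [8] and for Lloyd's algorithm [9]. Nesterov's Chebyshev–Rosenbrock functions force descent paths to oscillate exponentially often [10], [11], and our chain of counters imitates them. In the other direction, the talweg method bounds the length of gradient curves of polynomials [12]. Its relation to the Hausdorff variation of sublevel sets is developed in [13], and a version for nonsmooth semialgebraic functions, without explicit constants, appears in [14].

We make four contributions.

1. We realize a class of piecewise linear functions of $k$ variables as the area hidden from $k$ observers in a simple polygon (Theorem 2.3). The realization is exact. This matters because an exponentially long ascent has exponentially small slopes, which approximation errors would destroy.
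2. We construct polygons and initial configurations from which a strictly increasing motion raises the visible fraction from at most $\epsilon$ to at least $1-\epsilon$. Yet every monotone motion needs at least $\sqrt\epsilon\,n^{-C}(n/(Ck))^{k/8}$ diameters to exceed the fraction $\epsilon$ or to reach any local maximum (Theorem 4.1). Here $C$ is an absolute constant, $k\ge11$ and $n\ge Ck$.
3. We prove the two hardness results in the abstract (Theorem 4.2).
4. We show that $(nk)^{O(k)}$ diameters always suffice to reach a local maximum, although the objective is discontinuous (Theorem 5.3).

We know of no earlier bounds of this kind for teams of observers.

Section II contains the geometric construction. Section III builds a function whose descent paths are all long. Section IV combines the two, and Section V proves the upper bound.

## II. THE AREA VISIBLE FROM A TEAM OF OBSERVERS

Let $Q$ be a closed simple polygon of diameter $D$, and let $A$ denote area. Let $S(q)$ be the set of points joined to $q$ by a segment in $Q$. For a *configuration* $p=(p_1,\dots,p_k)\in Q^k$, define
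$$F(p)=A\big(S(p_1)\cup\dots\cup S(p_k)\big).$$
Visibility is a closed relation, so $F$ is upper semicontinuous by Fatou's lemma.

A *motion* is a continuous curve $\gamma$ in $Q^k$. It is an *ascent* if $F\circ\gamma$ is nondecreasing. Its length is measured in $\mathbb R^{2k}$, and is within a factor $\sqrt k$ of the total distance traveled. Local extrema need not be strict. We write $t_+=\max\{t,0\}$, and $C$ denotes a sufficiently large absolute constant.

*Definition 2.1:* Let $B=\prod_{i=1}^k[0,M_i]$, with integers $0\le M_i\le M$ and $M\ge1$. A *hinge sum* is a linear combination $E:B\to\mathbb R$, with weights $w_g>0$, of terms of two types:

- *unary hinges* $(\pm(\xi_i-s))_+$, with $s\in[-M,M]$;
- *binary hinges* $(\min\{\xi_i-s,\ \xi_j-s'\})_+$, with $i<j$ and integers $s,s'\in[-M,M]$.

Unary hinges may repeat, but no two binary hinges have the same triple $(i,j,s-s')$. We let $R$ be $k+M$ plus the number of terms, and $W=\max\{1,\sum_g w_g\}$.

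### A. Pockets

Fix a sufficiently small absolute rational constant $c>0$. Constants in $O(\cdot)$ do not depend on $c$. Set
$$\kappa=\frac1{4k^3},\quad \theta=c\kappa^2,\quad \eta=\frac{c\theta\kappa}{R},\quad \tau=c\eta,\quad h_0=\frac{c\tau}{RW},\quad \lambda=\frac{\eta h_0^2}{2}.$$
All of these numbers are at least $(RW)^{-C}$.

Our polygon is the *room* $[-5+\tau,5-\tau]\times[\tau,2]$ with disjoint pockets attached. Each pocket has an *anchor* on one of the lines $y=0$, $x=-5$, $x=5$. It is described in area-preserving affine coordinates $(u,\ell)$ of bounded distortion, centered at the anchor. Here $\ell$ is the signed distance from that line, positive toward the room. A *pocket of depth* $h\le\tau$ is the union of
$$\begin{aligned}\text{the funnel}\quad&\{0\le \ell\le\tau,\ -2\theta\tau-\theta\ell\le u\le\theta\ell\},\\ \text{the chamber}\quad&\{-h\le \ell\le0,\ -2\theta\tau-\theta\ell\le u\le0\}.\end{aligned}$$
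It adds five vertices to the polygon and lies within $O(\tau)$ of its anchor. Its *axis* is the line $u=0$. For a point $q$ in the room, put $\rho(q)=u(q)/\ell(q)$.

*Lemma 2.2:* Every pocket has the following properties.

(i) A point $q$ in the room with $|\rho(q)|\le\theta$ sees the whole pocket, except for the part $\{\rho(q)\ell<u\}$ of the chamber. This part has area $h^2\rho(q)_+/2$.

(ii) A point $q$ in the room with $\rho(q)>0$ misses an area at least $h^2\min\{\rho(q),\theta\}/2$ of the chamber.

(iii) Every point of the polygon that sees a point of the chamber is within $O(\theta)$ of the axis.

*Proof:* The segment from $q$ to a chamber point $(u,\ell)$ meets the line $\ell=0$ at a nonpositive $u$-coordinate exactly when $u\le\rho(q)\ell$. This condition is necessary for visibility.

If $|\rho(q)|\le\theta$, it is also sufficient. The segment then runs through the convex chamber and continues in the convex set $\{\ell\ge0,\ -2\theta\tau-\theta\ell\le u\le\theta\ell\}$, so it crosses the funnel into the convex room.

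For $0<\rho\le\theta$, the triangle $\{-h\le\ell\le0,\ \rho\ell<u\le0\}$ lies in the chamber and has area $h^2\rho/2$. This proves (i) and (ii).

A sight line from the chamber that leaves the pocket crosses both ends of the funnel. Hence $|du/d\ell|\le3\theta$ along it, which gives (iii). ■

The hidden triangles in (i) are nested. Two observers therefore leave hidden the smaller of their two triangles, and this produces the minimum in a binary hinge.

### B. Exact realization

Let $b_i=1+\kappa(i+3ki^2)\in(1,2]$. The sum $b_i+b_j$ determines $i+j$ and $i^2+j^2$. Thus the sums with $i\le j$ are distinct and at least $\kappa$ apart.

The $i$th *track* is the horizontal segment parametrized by
$$T_i(\xi_i)=\Big(b_i-\frac{\eta\xi_i}{b_i},\ \frac1{b_i}\Big),\qquad 0\le\xi_i\le M_i .$$
We also use this formula outside $[0,M_i]$, and write $T(\xi)=(T_1(\xi_1),\dots,T_k(\xi_k))$.

Let $\mathcal U$ be the open set of configurations in which each $p_i$ is at distance less than $c\eta$ from track $i$. For $p\in\overline{\mathcal U}$, let $\xi(p)\in B$ be the vector of parameters of the nearest track points. Then
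$$\|p_i-p_i'\|\ge\tfrac\eta2\,|\xi_i(p)-\xi_i(p')|.\tag{1}$$

*Theorem 2.3:* For every hinge sum $E$ with $J$ terms, there is a simple polygon $Q_E$ with $O(k+J)$ vertices and area at most $21$ whose hidden area $\Delta=A(Q_E)-F$ has these properties.

(i) $\Delta(T(\xi))=\lambda E(\xi)$ for all $\xi\in B$.

(ii) Every configuration with $\Delta\le\lambda(1+\max_BE)$ lies in $\mathcal U$ after relabeling the observers.

(iii) If $p\in\mathcal U$, then $\Delta(p)\ge\lambda E(\xi(p))$. If $p$ is also a local maximum of $F$, then $p=T(\xi(p))$ and $\xi(p)$ is a local minimum of $E$ on $B$.

If the thresholds are rational and the weights are squares of integers, then $Q_E$ has rational vertices computable in polynomial time.

*Proof:* *Step 1: the pockets.* Observer $i$ *owns* four pockets of depth $\tau$, called *fences*. Two are on the left and right walls, with $u=y-1/b_i$ and $u=1/b_i-y$. Two are on the floor, with
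$$u=x-b_i\qquad\text{and}\qquad u=b_i-\frac{\eta M_i+2}{b_i}-x+2y .$$
The four half-planes $u\le0$ intersect exactly in track $i$. A point at distance $d>0$ from this track has $u\ge d/5$ for one of them. If the point is in the room, then $\ell\le10$, and so
$$\rho\ge d/50\quad\text{for some fence of observer } i.\tag{2}$$

Each hinge $g$ receives a floor pocket of depth $h_0\sqrt{w_g}$, owned by the one or two observers that appear in it. For an anchor $(v,0)$, put $\sigma_v(x,y)=(v-x)/y$. Then
$$\sigma_v(T_l(\xi_l))=b_lv-b_l^2+\eta\xi_l.\tag{3}$$
Number the terms $g=1,\dots,J$. For the unary hinge $(\pm(\xi_i-s))_+$, take
$$v=2b_i+\eta g,\qquad\rho=\pm\big(\sigma_v-\sigma_v(T_i(s))\big).$$
For a binary hinge, take
$$v=b_i+b_j-\eta\,\frac{s-s'}{b_i-b_j},\qquad\rho=\sigma_v-\sigma_v(T_i(s)).$$
In both cases $\ell=y$ and $u=y\rho$ are coordinates of the required kind. By (3), on the track of an owner, $\rho$ equals $\eta$ times the corresponding argument of the hinge.

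The hinge anchors are within $2c\theta$ of the sums $b_i+b_j\in[2+2\kappa,4]$, where $j=i$ for a unary hinge. Anchors near the same sum are at least $\eta$ apart. The floor fences are anchored at the points $b_i\in[1+\kappa,2]$ and within $c\theta$ of the points $b_i-2/b_i\in[-1,1]$. Thus all anchors are at least $\eta$ apart. Since $\tau=c\eta$, the pockets are disjoint and $Q_E$ is simple. The claim about rational vertices follows from the formulas.

*Step 2: a formula on $\overline{\mathcal U}$.* On this set, $p_l$ is within $c\theta$ of $T_l(0)$. By (3), the pocket of a hinge owned by $i$ and $j$ satisfies
$$|\rho(p_l)|=|b_l-b_i|\,|b_l-b_j|+O(c\theta).$$
Its owners therefore have $|\rho|\le\theta$. Every other observer has $|\rho|\ge\theta/(2c)$, and by Lemma 2.2(iii) sees nothing of the chamber. Likewise, the owner of a fence has $|\rho|\le\theta$, while the other observers have $|u|\ge\kappa/5$ and see nothing of its chamber. Lemma 2.2(i) now gives
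$$\Delta(p)=\frac{\tau^2}2\sum_i\ \sum_{f\text{ fence of }i}\rho_f(p_i)_+\;+\;\frac{h_0^2}2\sum_gw_g\min_{i\text{ owns }g}\rho_g(p_i)_+ .\tag{4}$$
On the tracks, the first sum vanishes and the second term equals $\lambda E$. This proves (i).

*Step 3: proof of (iii).* Suppose $p_i$ is off its track, and move it at unit speed straight to the nearest track point. Along this segment each $\rho_f$ is linear-fractional. It is therefore monotone, and its derivative varies by a factor of at most $2$ because the segment is short.

For each fence of $i$, the final value of $\rho_f$ is nonpositive, so $(\rho_f)_+$ does not increase. By (2), at every moment one of these functions decreases at rate at least $1/100$. The second term of (4) changes at rate $O(h_0^2W)=O(c^2\tau^2)$. Hence $\Delta$ strictly decreases, and (iii) follows from (i).

*Step 4: proof of (ii).* Since $E\le2MW$, the hypothesis gives $\Delta\le c^2\tau^2\eta$. Each fence chamber has area at least $\theta\tau^2$, so some observer sees part of it. Thus every fence axis has an observer within distance $O(\theta)$.

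Distinct parallel fence axes are at least $\kappa/5$ apart, and there are only $k$ observers. The horizontal and vertical axes show that, after relabeling,
$$p_i=(b_{\pi(i)},1/b_i)+O(\theta)$$
for some permutation $\pi$.

Suppose $l$ is the largest index with $\pi(l)\ne l$. The oblique axis of $l$ is $x-2y=b_l-2/b_l+O(\theta)$. Observers $i>l$ are near their own oblique axes, and so are far from this one. For $i\le l$ we have $\pi(i)\le l$ and $(i,\pi(i))\neq(l,l)$, so
$$b_{\pi(i)}-2/b_i\le b_l-2/b_l-\kappa/2 .$$
No observer is near the oblique axis of $l$, which is a contradiction. Hence $\pi$ is the identity.

All observers are therefore in the room, and only $p_i$ can see into the chambers of its own fences. If $p_i$ were at distance at least $c\eta$ from its track, then (2) and Lemma 2.2(ii) would give $\Delta\ge c\tau^2\eta/100>c^2\tau^2\eta$. ■

Next we attach a large region that comes into view only near the end of the first track. For $M_1\ge1$, put $\mathcal U_0=\{p\in\mathcal U:\xi_1(p)<M_1-3/4\}$.

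*Corollary 2.4:* Let $E$ be a hinge sum with $J$ terms and $M_1\ge1$, and let $0<\epsilon<1/2$. There is a simple polygon $Q$ with $O(k+J)$ vertices, diameter at most $(RW)^C/\sqrt\epsilon$, and tracks as above with $\eta,\lambda\ge(RW)^{-C}$, such that the following hold.

(i) On $\mathcal U_0$ we have $F\le21\le\epsilon A(Q)$. Every local maximum of $F$ in $\mathcal U_0$ equals $T(\xi)$ for a local minimum $\xi$ of $E$.

(ii) Let $0\le\beta\le1$, and let a motion from $T(\xi^0)\in\mathcal U_0$ satisfy $F\ge F(T(\xi^0))-\beta\lambda$. Up to and including its first exit from $\mathcal U_0$, it satisfies $E(\xi(p))\le E(\xi^0)+\beta$. At that exit, $\xi_1(p)=M_1-3/4$.

(iii) $F(T(\xi))=\text{const}-\lambda E(\xi)+G(\xi_1)$, where $G$ is nondecreasing and vanishes on $[0,M_1-1/2]$. If $\xi_1=M_1$, then $F(T(\xi))\ge(1-\epsilon)A(Q)$.

For fixed $\epsilon$, the last sentence of Theorem 2.3 also holds for $Q$.

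*Proof:* Put $s=M_1-1/2$ and apply Theorem 2.3 to
$$E'=E+(s-\xi_1)_++(\xi_1)_+=E+s+(\xi_1-s)_+ .$$
Make one change: anchor the pocket of $(s-\xi_1)_+$ at $v=9/2$. The proof is unaffected. Indeed, by (3), every observer $l\ne1$ has $|\rho|\ge\kappa/2-O(c\theta)$ for this pocket on $\overline{\mathcal U}$.

Use the coordinates of this pocket, and let $e=\{u=0,\ -h_0\le\ell\le0\}$ be the wall of its chamber. Consider the cone with apex $T_1(M_1)$ spanned by $e$. The *hall* is the part of this cone that lies beyond $e$ and in $\{\ell\ge-H\}$. It is a convex quadrilateral in $\{x\ge9/2,\ y\le0\}$ and meets $Q_{E'}$ only along $e$. Let $Q$ be the union of the two.

The apex has $\rho=-\eta/2$. So at depth $t\ge h_0$, the hall has width
$$\frac{\eta h_0}2\cdot\frac{t+1/b_1}{h_0+1/b_1}\ge\frac{\eta h_0t}4 .$$
Hence an integer $H=O((\epsilon\eta h_0)^{-1/2})$ gives it area at least $21/\epsilon$.

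On $\overline{\mathcal U_0}$ we have $\rho(p_1)\ge\eta/4-O(c\eta)>0$. A sight line from $p_1$ into the chamber then continues in $\{u<0\}$ and misses the hall. The other observers cannot see into the chamber. So $F$ is the same for $Q$ and $Q_{E'}$ on $\overline{\mathcal U_0}$, where $E'-E$ is constant. This gives (i).

The relabeled copies of $\mathcal U$ have disjoint closures. By Theorem 2.3(ii), the motion in (ii) is therefore still in $\mathcal U$ when it first leaves $\mathcal U_0$. Together with Theorem 2.3(iii), this gives (ii).

For $s\le\xi_1\le M_1$, the point $T_1(\xi_1)$ sees exactly the part $\{u\le\eta(\xi_1-s)|\ell|\}$ of the hall. The ray bounding this part stays in the hall to depth at least $h_0$. So its area grows with $\xi_1$ at rate at least $\eta h_0^2/2=\lambda$. Let $G$ be this area minus $\lambda(\xi_1-s)_+$. At $\xi_1=M_1$ the whole hall is visible, which proves (iii). ■

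## III. A FUNCTION WITH ONLY LONG DESCENT PATHS

### A. From continuous paths to lattice walks

Call $E:B\to\mathbb R$ *admissible* if
$$E(\xi)=\sum_iE_i(\xi_i)-\sum_{i<j}\ \sum_{s=-M}^{M}w_{ijs}\,|\xi_i-\xi_j-s|,\qquad w_{ijs}\ge0,$$
where each $E_i$ is continuous and affine between consecutive integers.

Such a function is concave on every unit cube of the integer lattice. It is affine on every simplex of the triangulation cut out by the hyperplanes $\xi_i\in\mathbb Z$ and $\xi_i-\xi_j\in\mathbb Z$. On each cube it is thus a Lovász extension [15]. Two lattice points span an edge of this triangulation exactly when their difference is, up to sign, a nonzero $0/1$ vector.

*Lemma 3.1:* After adding one variable $\xi_*$ with range $\{0\}$, an admissible function equals a hinge sum plus a constant. The number of hinges is $O(kM)$ plus the number of nonzero $w_{ijs}$. Their weights are bounded by a polynomial in $k$, $M$, the $w_{ijs}$ and the absolute slopes of the $E_i$.

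*Proof:* Write each $E_i$ as an affine function plus positive multiples of $(\xi_i-s)_+$ and $-|\xi_i-\xi_*-s|$, using one term per breakpoint. With $s_1=\min\{s,0\}$ and $s_2=\min\{-s,0\}$, we have on $B$
$$-|\xi_i-\xi_j-s|=2(\min\{\xi_i-s_1,\xi_j-s_2\})_+-\xi_i-\xi_j+\text{const},$$
and $s_1-s_2=s$. Up to constants, the remaining linear terms are positive multiples of $(\xi_i)_+$ or $(M-\xi_i)_+$. ■

A *step* changes one coordinate of a lattice point of $B$ by $\pm1$, staying in $B$. A *walk* is a sequence of steps. The *carrier* of a point is the smallest simplex containing it. If $E(\xi)<\mu$, then some vertex of the carrier of $\xi$ also has $E<\mu$.

*Lemma 3.2:* Let $E$ be admissible.

(i) If $\xi$ is a local minimum of $E$, then $E$ is constant on the smallest face of a lattice cube containing $\xi$.

(ii) Let $\xi:[0,1]\to\{E<\mu\}$ be continuous, with $\xi(0)$ a lattice point. Let $\zeta^*$ be a vertex of the carrier of $\xi(1)$ with $E(\zeta^*)<\mu$. Then there are a walk $(\zeta^j)$ in $\{E<\mu\}$ from $\xi(0)$ to $\zeta^*$ and nondecreasing times $t_j$ with $\|\zeta^j-\xi(t_j)\|_\infty\le1$.

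*Proof:* A concave function with a local minimum in the relative interior of its domain is constant. This gives (i).

For (ii), the open stars of the vertices with $E<\mu$ cover the path. Divide $[0,1]$ into closed intervals, each mapped into one such star. List the centers of these stars in order, preceded by $\xi(0)$ and followed by $\zeta^*$. Consecutive members of the list are vertices of the carrier of the path at the corresponding division time.

It suffices to join two such vertices $\zeta$ and $\zeta'=\zeta+\sum_{i\in I}e_i$ by a walk in $\{E<\mu\}$ inside the cube they span. By concavity, and because $E$ is affine on the edge from $\zeta$ to $\zeta'$,
$$\frac1{|I|}\sum_{i\in I}E(\zeta+e_i)\le E\Big(\zeta+\frac{\zeta'-\zeta}{|I|}\Big)<\mu .$$
So some $\zeta+e_i$ has $E<\mu$. Induction on $|I|$ completes the proof. ■

### B. A chain of counters

Fix $r,m\ge2$ and put $M=3m-1$. A *state* consists of *counters* $z_1,\dots,z_r\in\{0,\dots,M\}$ and *bits* $d_i,a_i^0,a_i^1$ for $1\le i<r$. Put $d_0=1$.

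The *color* of a value $z$ is $\chi(z)=\lfloor z/3\rfloor\bmod2$, and $z$ is a *gate* if $z\equiv1\pmod3$. With $[\cdot]$ denoting an indicator, define
$$\Pi=\sum_{i<r}\sum_{e=0}^1\Big(a_i^e\,[z_{i+1}\ne eM]+(1-a_i^e)\,[z_i\text{ is a gate of color }e]\Big).$$
A state is *legal* if $\Pi=0$. In a legal state, $z_i$ can occupy a gate of color $e$ only while $a_i^e$ locks $z_{i+1}$ at $eM$. The zero state is legal.

Give every variable a *target*. The target of $z_i$ is $d_{i-1}M$, that of $d_i$ is $\chi(z_i)$, and that of $a_i^e$ is $[\chi(z_i)=e]$. Let $\delta=1/(20M)$. Let $\Theta$ be the sum of the distances of the variables from their targets, with weight $\delta^{2i-1}$ for $z_i$ and weight $\delta^{2i}$ for $d_i,a_i^0,a_i^1$. Then $0\le\Theta<1/10$.

*Lemma 3.3:* The chain has the following properties.

(i) Every step changes $\Theta$.

(ii) From every legal state with $z_1<M$, some step to a legal state decreases $\Theta$.

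(iii) In every walk through legal states from the zero state to a state with $z_1\ge M-1$, the counter $z_r$ crosses between $0$ and $M$ at least $(m-1)^{r-1}$ times.

*Proof:* A step of $z_i$ changes its own term of $\Theta$ by $\pm\delta^{2i-1}$ and the others by at most $3\delta^{2i}$ in total. A step of a bit with index $i$ changes its own term by $\pm\delta^{2i}$ and the others by at most $M\delta^{2i+1}$. So a step toward a target decreases $\Theta$, and a step away increases it. This proves (i).

For (ii), suppose every step toward a target is illegal. The bits $d_i$ do not occur in $\Pi$, so $d_i=\chi(z_i)$ for all $i<r$. Call $i$ *free* if $z_i\ne d_{i-1}M$ and either $i=1$ or $a_{i-1}^0=a_{i-1}^1=0$. The index $1$ is free. Let $i$ be the largest free index.

The step of $z_i$ toward its target is illegal. So $i<r$, and this step enters a gate of some color $e$ with $a_i^e=0$. Then $z_i$ is not itself a gate, and $d_i=\chi(z_i)=e$. Setting $a_i^e=1$ is a step toward a target, hence illegal, so $z_{i+1}\ne d_iM$. Clearing $a_i^{1-e}$ would be a legal step toward a target, so this bit is already $0$. Thus $i+1$ is free, which is a contradiction.

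For (iii), consider a part of the walk in which $z_i$, with $i<r$, passes from one extreme gate to the other. It visits the $m$ gates in order, and their colors alternate. So this part contains $m-1$ nonoverlapping crossings of $z_{i+1}$. The counter $z_1$ makes at least one such passage, and induction on $i$ finishes the proof. ■

The function $\Phi=\Pi+\Theta$ has interactions of both signs, whereas admissible functions allow only one sign. We remove this obstacle by giving each variable a complemented copy, a device familiar from roof duality [16]. A penalty ties the copies together without creating new local minima at low values.

*Proposition 3.4:* There are an admissible function $E$ of $8r-6$ variables, with $M_1=M$, and a lattice point $\xi^0$, with $\xi_1^0=0$ and $E(\xi^0)<1/10$, such that the following hold.

(i) $E$ has no local minimum in $\{E<1/2,\ \xi_1<M\}$. From every lattice point of this set, some step decreases $E$.

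(ii) Along every continuous path in $\{E<1/2\}$ from $\xi^0$ to a point with $\xi_1\ge M-1$, some coordinate has total variation at least $(m-1)^{r-1}$.

Moreover, only $O(rM)$ of the $w_{ijs}$ are nonzero, and all weights and slopes are bounded by a polynomial in $rM$.

*Proof:* *Construction.* Represent each variable $\nu$ of the chain, with range $\{0,\dots,M_\nu\}$, by two coordinates $X_\nu,\bar X_\nu\in[0,M_\nu]$. Put $Y_\nu=M_\nu-\bar X_\nu$ and $g_\nu=X_\nu-Y_\nu$. Let $\xi_1=X_{z_1}$, and let $\xi^0$ be the point $X=Y=0$.

Each of the $O(r)$ terms of $\Phi$ involves one counter and at most one bit. Write $\nu\sim\nu'$ if two distinct variables share a term. With $\psi(t)=t(t-1)$, define on the lattice
$$\Gamma=\sum_\nu\psi(g_\nu)+\sum_{\nu\sim\nu'}\psi(g_\nu+g_{\nu'}).$$
Call a lattice point *coherent* if $\Gamma=0$. This means that all $g_\nu\in\{0,1\}$ and that $g_\nu g_{\nu'}=0$ whenever $\nu\sim\nu'$. At all other lattice points, $\Gamma\ge2$.

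Write each term of $\Phi$, with counter $z$ and bit $a$, as
$$\varphi(z,a)=\varphi_0(z)+a\,(\varphi_1(z)-\varphi_2(z)),$$
where $\varphi_1,\varphi_2$ are nondecreasing and of size $O(M)$. Define
$$2\tilde\varphi=\varphi_0(X_z)+\varphi_0(Y_z)+X_a\varphi_1(X_z)+Y_a\varphi_1(Y_z)-Y_a\varphi_2(X_z)-X_a\varphi_2(Y_z).$$
On the lattice, set $E=K\Gamma+\sum\tilde\varphi$, where $K=1+\max|\sum\tilde\varphi|$.

*Admissibility.* Use the coordinates $X,\bar X$ and ignore functions of a single coordinate. Then $\Gamma$ is a nonnegative combination of products $\xi_i\xi_j$. Each $\tilde\varphi$ is a sum of products of a bit with a nondecreasing function. It is therefore a nonnegative combination of terms $\xi_j[\xi_i>s]$ with $\xi_j\in\{0,1\}$. Again ignoring functions of a single coordinate, on the lattice we have
$$\xi_i\xi_j\equiv-\tfrac12\sum_{|s|<M}|\xi_i-\xi_j-s|,\qquad \xi_j[\xi_i>s]\equiv-\tfrac12|\xi_i-\xi_j-s| .$$
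So $E$ extends to an admissible function. Only $O(r)$ pairs of coordinates interact, and the size bounds follow.

*Values.* Incoherent lattice points have $E\ge1$. At a coherent point, each term has $X_a=Y_a$ or $X_z=Y_z$, and so
$$E=\tfrac12\big(\Phi(X)+\Phi(Y)\big).\tag{5}$$
Hence $E(\xi^0)<1/10$. Also, a lattice point with $E<1/2$ is coherent, and both $X$ and $Y$ are legal there.

*Proof of (i).* Take a lattice point with $E<1/2$ and $\xi_1<M$. If $X=Y$, use the step from Lemma 3.3(ii). Apply it to $X$ if it goes up and to $Y$ if it goes down. The result is coherent, and $E$ decreases by (5).

Otherwise some $g_\nu=1$. Lowering $X_\nu$ and raising $Y_\nu$ both give coherent points. Variables sharing a term with $\nu$ agree in $X$ and $Y$, so by (5) these two steps change $E$ by opposite amounts. The amounts are nonzero, because a step from a legal state either makes $\Phi\ge1$ or changes $\Phi=\Theta$. So one of the two steps decreases $E$.

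By (5) and Lemma 3.3(i), two lattice points with $E<1/2$ that differ by a step have different values. By Lemma 3.2(i), a local minimum with $E<1/2$ must therefore be a lattice point. Since $E$ is affine along steps, (i) follows.

*Proof of (ii).* Apply Lemma 3.2(ii) with $\mu=1/2$. The $X$-components of the resulting walk form, after deleting repetitions, a walk as in Lemma 3.3(iii). Each crossing of $z_r$ forces the coordinate $X_{z_r}$ of the path to change by at least $M-2\ge1$. These changes occur on nonoverlapping time intervals. ■

## IV. MAXIMIZING THE AREA VISIBLE FROM A MOBILE TEAM

### A. Length of ascents

*Theorem 4.1:* There is an absolute constant $C$ with the following property. For all $k\ge11$, $n\ge Ck$ and $0<\epsilon<1/2$, there are a simple polygon $Q$ with at most $n$ vertices and a configuration $p^0\in Q^k$ with $F(p^0)\le\epsilon A(Q)$ such that:

(i) some motion from $p^0$ strictly increases $F$ and reaches $F\ge(1-\epsilon)A(Q)$;

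(ii) if a motion from $p^0$ keeps $F\ge(1-n^{-C})F(p^0)$, and ends either at a local maximum of $F$ or with $F>\epsilon A(Q)$, then its length is at least
$$\sqrt\epsilon\;n^{-C}\Big(\frac n{Ck}\Big)^{k/8}D .$$

In particular, (ii) applies to every ascent with such an endpoint.

*Proof:* Let $r=\lfloor(k+5)/8\rfloor\ge2$, and take $E$ and $\xi^0$ from Proposition 3.4. Since $8r-5\le k$, we can add variables with range $\{0\}$, including $\xi_*$, until there are $k$ variables. Lemma 3.1 and Corollary 2.4 give a polygon with at most $C_1km$ vertices, for an absolute constant $C_1$. Choose $m=\lfloor n/(C_1k)\rfloor\ge2$ and $p^0=T(\xi^0)$. Then $R$ and $W$ are polynomial in $n$, so
$$\eta,\lambda\ge n^{-O(1)},\qquad D\le n^{O(1)}/\sqrt\epsilon .$$

For (i), start at $\xi^0$ and take steps that decrease $E$ until $\xi_1=M$ for the first time. This is possible by Proposition 3.4(i). Traverse each step linearly. The function $G(\xi_1)$ vanishes before the last step and is nondecreasing during it. So Corollary 2.4(iii) gives (i).

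For (ii), recall that $F(p^0)\le21$. For large $C$, the motion satisfies $F\ge F(p^0)-\lambda/4$. By Corollary 2.4(ii), $E(\xi(p))<1/2$ up to its first exit from $\mathcal U_0$. Such an exit must occur: otherwise Corollary 2.4(i) and Proposition 3.4(i) would exclude both kinds of endpoint. At the exit, $\xi_1(p)=M-3/4$.

By Proposition 3.4(ii) and (1), the length is at least $\frac\eta2(m-1)^{r-1}$. Finally, $r-1\ge k/8-2$ and $n\ge m-1\ge n/(4C_1k)$, which gives the stated bound. ■

Thus, on these instances, a monotone control law with bounded speeds either never reaches a local maximum or takes time at least proportional to this length divided by $\sqrt k$. Noise that loses less than an $n^{-C}$ fraction of the initially visible area does not change the conclusion.

### B. Computational complexity

*Theorem 4.2:* Consider inputs consisting of a simple polygon $Q$ and a configuration $p^0\in Q^k$, with rational coordinates and with $k$ part of the input.

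(i) Finding a local maximum $p$ of $F$ with $F(p)\ge F(p^0)$ is PLS-hard, even on instances where all such $p$ are rational.

(ii) Fix $0<\epsilon<1/2$. It is PSPACE-hard to distinguish instances where some ascent from $p^0$ reaches $F\ge(1-\epsilon)A(Q)$ from instances where every ascent from $p^0$ keeps $F\le\epsilon A(Q)$. This holds even when $F(p^0)\le\epsilon A(Q)$.

*Proof:* (i) In a graph with positive integer edge weights $w_{ij}$, it is PLS-complete to find a cut that cannot be improved by moving one vertex [7]. Put $L=4\sum w_{ij}$ and $\tilde w_{ij}=\lceil L\sqrt{w_{ij}}\rceil^2$. Then $0\le\tilde w_{ij}-L^2w_{ij}\le3Lw_{ij}$. So a move that improves a cut for $w$ also improves it for $\tilde w$.

On $[0,1]^k$, with one variable per vertex, let
$$E=\sum_i\xi_i+\sum_{ij}\tilde w_{ij}\big(4\min\{\xi_i,\xi_j\}+2(1-\xi_i)+2(1-\xi_j)\big).$$
Listing the terms with coefficient $2$ twice makes this a hinge sum whose weights are squares. Also,
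$$E=\sum_i\xi_i-2\sum_{ij}\tilde w_{ij}|\xi_i-\xi_j|+\text{const}.$$
Thus $E$ is admissible, and every step changes it by an odd integer. By Lemma 3.2(i), its local minima are vertices of the cube. They are locally optimal cuts, because an improving move would decrease $E$.

Take $Q=Q_E$ and $p^0=T(0)$. A solution exists because $F$ attains its maximum. By Theorem 2.3, every solution is a relabeling of $T(\xi)$ for a local minimum $\xi$ of $E$. The heights of the observers determine the labeling, so the cut can be read off.

(ii) We use nondeterministic constraint logic [17, Theorems 5 and 12]. An instance is a simple cubic graph in which the edge weights at each vertex are $(1,1,2)$, called AND, or $(2,2,2)$, called OR. An orientation is *valid* if every vertex has incoming weight at least $2$. Given a valid orientation and an edge, it is PSPACE-complete to decide whether that edge can be reversed by a sequence of single reversals through valid orientations.

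For each edge and each of its endpoints, introduce a bit saying that the endpoint *claims* the edge. Add one spare bit at each OR vertex. Impose constraints of the form $\sum_{i\in I}\xi_i\in\{q,q+1\}$:

- for each edge, $I$ consists of its two claims and $q=0$;
- for each AND vertex and each of its light edges, $I$ consists of the claims of that vertex on this edge and on its heavy edge, and $q=1$;
- for each OR vertex, $I$ consists of its three claims and its spare bit, and $q=2$.

In $\xi^0$, let each edge be claimed by its head, and choose the spare bits to satisfy the constraints. Let $\xi_1$ be the claim on the given edge by its tail.

The given edge can be reversed exactly when some walk satisfying the constraints leads from $\xi^0$ to $\xi_1=1$. To simulate a reversal, drop the old claim and then make the new one. A spare bit is adjusted while its vertex has two claims. Conversely, given a walk, orient every edge toward its most recent claimant. These orientations are valid, and each step reverses at most one edge.

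Let $E$ be the sum over all constraints of
$$\sum_{\{i,j\}\subset I}\min\{\xi_i,\xi_j\}-q\sum_{i\in I}\xi_i+\frac{q(q+1)}2 .$$
On the lattice, this expression equals $\psi(\sum_I\xi_i-q)/2$. So $E$ is admissible, nonnegative on the cube, and integer-valued on the lattice. Its lattice zeros are the points that satisfy the constraints. No pair of bits occurs in two constraints, so up to a constant $E$ is a hinge sum with unit weights. Apply Corollary 2.4 with $p^0=T(\xi^0)$.

If the edge can be reversed, follow a walk in $\{E=0\}$ until $\xi_1=1$ for the first time. By Corollary 2.4(iii), this is an ascent that reaches $F\ge(1-\epsilon)A(Q)$.

Conversely, an ascent that reaches $F>\epsilon A(Q)$ leaves $\mathcal U_0$. Corollary 2.4(ii) with $\beta=0$ gives a path in $\{E=0\}$ from $\xi^0$ to a point with $\xi_1=1/4$. All vertices of the carrier of this point have $E=0$, and one of them has $\xi_1=1$. Lemma 3.2(ii) with $\mu=1$ then gives the required walk. ■

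## V. AN UPPER BOUND ON THE LENGTH OF ASCENTS

We adapt the talweg method [12], [13] to the discontinuous function $F$. We use the following standard facts of real algebraic geometry [18].

(F1) A family of $s$ polynomials of degree at most $d$ in $N$ variables realizes at most $(2sd)^{O(N)}$ sign conditions. Its common zero set has at most $(2d)^{O(N)}$ connected components.

(F2) Let a subset of $\mathbb R^{N+4}$ be defined by $O(1)$ polynomials of degree at most $d$. Its projection to $\mathbb R^4$ is defined by $(2d)^{O(N)}$ polynomials of degree $(2d)^{O(N)}$. Eliminating quantifiers from a formula in $O(1)$ variables increases the number and degree of the polynomials only polynomially.

(F3) Semialgebraic families of nonempty sets have semialgebraic selections. Semialgebraic functions of one variable are piecewise $C^1$ and monotone. Connected semialgebraic sets are connected by semialgebraic arcs.

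*Lemma 5.1:* The graph of $F$ is a union of $(nk)^{O(k)}$ sets. Each is relatively open in the zero set of a nonnegative polynomial of degree $(nk)^{O(1)}$, and each is semialgebraic.

*Proof:* Consider the lines supporting the edges of $Q$ and the lines joining each $p_i$ to the vertices distinct from it. These $O(nk)$ lines contain the boundary of every $S(p_i)$. So $F(p)$ can be computed by triangulating the bounded cells of their arrangement, using its vertices, and adding the areas of the triangles whose centroids are visible.

Every decision in this computation, including whether $p\in Q^k$, is determined by incidence, order and orientation tests. Each test involves a bounded number of lines, observers, vertices and centroids. All decisions are therefore determined by the signs of $(nk)^{O(1)}$ polynomials in $p$ of bounded degree.

By (F1), there are $(nk)^{O(k)}$ sign conditions. On each one that lies in $Q^k$, we have $F=f/g$ for polynomials of degree $(nk)^{O(1)}$, with $g$ nowhere zero there. Add to $(tg-f)^2$ the squares of the polynomials that the sign condition sets to zero. The corresponding part of the graph is cut out of the zero set of this sum by strict inequalities. ■

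Let $d_H$ be the Hausdorff distance between compact subsets of the ball of radius $2$. We give the empty set distance $4$ from every nonempty set.

*Lemma 5.2:* Let $P\ge0$ be a polynomial of degree at most $d$ on $\mathbb R^N\times\mathbb R$, and let $Z_t=\{z:\|z\|\le1,\ P(z,t)=0\}$. Then the total $d_H$-variation of $t\mapsto Z_t$ on $[0,1]$ is at most $(2d)^{O(N)}$.

*Proof:* Add a variable $z_0$ and replace $P$ by $P+(z_0^2+\|z\|^2-1)^2$. Projection does not increase $d_H$, so it suffices to treat the zero sets of the new polynomial. We again call its space variable $z$.

As $\nu\downarrow0$, the compact sets $Z_t^\nu=\{P(\cdot,t)\le\nu\}$ converge in $d_H$ to these zero sets. Variation is lower semicontinuous under pointwise convergence. So it suffices to bound the variation of $Z^\nu_t$ for regular values $\nu\in(0,1)$ of $P$.

On the set $\{P=\nu,\ \nabla_zP=0\}$ we have $\partial_tP\ne0$, so $t$ is constant on each connected component. By (F1), there are $(2d)^{O(N)}$ such critical values of $t$. Each contributes at most $8$ to the variation sum of any partition.

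Between critical values, the flow $\dot z=-\partial_tP\,\nabla_zP/\|\nabla_zP\|^2$ carries the compact level sets $\Sigma_t=\{P(\cdot,t)=\nu\}$ onto one another. A point of $Z^\nu_t\setminus Z^\nu_{t'}$ lies on some intermediate level set. Hence, on such an interval,
$$d_H(Z_t^\nu,Z_{t'}^\nu)\le\Big|\int_t^{t'}v\Big|,\qquad v(t)=\max_{\Sigma_t}\frac{|\partial_tP|}{\|\nabla_zP\|},$$
where $v=0$ if $\Sigma_t$ is empty. It remains to bound $\int v$.

Almost every linear functional has a unique maximizer on a given nonempty compact set. By Fubini's theorem, there is a vector $\omega$ such that, for almost every $t$ with $\Sigma_t\neq\emptyset$, the functional $\omega\cdot z$ has a unique maximizer $z(t)$ among the points attaining $v(t)$. The exceptional set of $t$ is semialgebraic, hence finite, and $z(t)$ is piecewise $C^1$. Differentiating $P(z(t),t)=\nu$ gives $\|z'(t)\|\ge v(t)$.

Fix a coordinate $j$, and consider
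$$\Big\{\Big(t,\ \frac{(\partial_tP)^2}{\|\nabla_zP\|^2},\ \omega\cdot z,\ z_j\Big):P=\nu,\ \nabla_zP\ne0\Big\}\subset\mathbb R^4 .$$
The number $z_j(t)$ is the last coordinate of the lexicographically largest point of this set over $t$. By the two parts of (F2), the graph of $z_j$ lies in the zero set of a nonzero polynomial of degree $(2d)^{O(N)}$. So $z_j$ takes almost every value at most $(2d)^{O(N)}$ times. Since $|z_j|\le2$, we get $\int|z_j'|\le(2d)^{O(N)}$. Summing over $j$ bounds $\int v$. ■

Define the *ascending slope* by
$$|\nabla^+F|(p)=\limsup_{q\to p,\ q\in Q^k}\frac{(F(q)-F(p))_+}{\|q-p\|}.$$

*Theorem 5.3:* Let $Q$ be a simple polygon with $n$ vertices, and let $k\ge1$.

(i) From every configuration, some ascent of length at most $(nk)^{Ck}D$ ends at a local maximum of $F$.

(ii) Let $\alpha>0$, and let $\gamma$ be a unit-speed ascent with $(F\circ\gamma)'\ge\alpha\,|\nabla^+F|(\gamma)>0$ almost everywhere. Then $\gamma$ has length at most $(nk)^{Ck}D/\alpha$. In particular, it converges to a single configuration.

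*Proof:* Translate and scale so that $0\in Q$ and $D=1/\sqrt k$. Then $Q^k$ lies in the unit ball and $0\le F<1$. Let $V(t)$ be the sum, over the polynomials of Lemma 5.1, of the variations of their sets $Z$ on $[0,t]$. The function $V$ is nondecreasing, and Lemma 5.2 gives $V(1)\le(nk)^{O(k)}$.

Suppose $p$ is not a local maximum, and let $t=F(p)$. We claim that, for all $t'>t$ close to $t$,
$$\operatorname{dist}(p,\{F\ge t'\})\le V(t')-V(t).\tag{6}$$
The left side tends to $0$ as $t'\downarrow t$. So (6) holds if $V$ is not right-continuous at $t$. Otherwise, take the piece of the graph containing $(p,t)$. Its polynomial has a zero $(q,t')$ with $\|q-p\|\le V(t')-V(t)$. For $t'$ close to $t$, relative openness places this zero in the graph. This proves (6).

(i) Choose semialgebraically a nearest point $q(t')$ to $p$ in the compact set $\{F\ge t'\}$. Then $q(t')\to p$ as $t'\downarrow t$. On some interval $(t,t_1]$, the function $F\circ q$ and all coordinates of $q$ are continuous and monotone. We have $F\circ q>t$, and upper semicontinuity gives $F(q(t'))\to t$. So this arc is an ascent from $p$. By (6), its length is at most
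$$\sqrt{2k}\,\|q(t_1)-p\|\le\sqrt{2k}\,\big(V(F(q(t_1)))-V(F(p))\big).$$

Now consider the unit-speed ascents from the given configuration whose length is at most $\sqrt{2k}$ times the increase of $V\circ F$ between their endpoints. Order them by extension. The union of a chain has finite length and hence a limit point. By upper semicontinuity, adding this point gives an ascent in the same class. Zorn's lemma yields a maximal element. It ends at a local maximum, since otherwise the arc above would extend it.

(ii) Put $f=F\circ\gamma$. Since $0<f'<\infty$ almost everywhere, the preimage under $f$ of a null set is null. So $V$ is differentiable at $f(s)$ for almost every $s$. At almost every $s$, (6) then gives $|\nabla^+F|(\gamma(s))\,V'(f(s))\ge1$. Hence the nondecreasing function $V\circ f$ has derivative at least $\alpha$ almost everywhere, and the length of $\gamma$ is at most $V(1)/\alpha$. ■

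For a simple polygon and an initial configuration of $k$ observers, take the infimum of the lengths of ascents to a local maximum and divide it by $D$. Let $\mathcal L(n,k)$ be the supremum of this ratio over all such polygons with at most $n$ vertices and all initial configurations.

*Corollary 5.4:* There is an absolute constant $k_0$ such that $\mathcal L(n,k)=n^{\Theta(k)}$ for $k_0\le k\le\sqrt n$. Moreover, $\mathcal L(n,\lfloor n/(2C)\rfloor)\ge2^{\Omega(n)}$ for large $n$, where $C$ is the constant of Theorem 4.1.

*Proof:* Combine Theorem 5.3(i) with Theorem 4.1 for $\epsilon=1/4$. In the first range, $n/(Ck)\ge n^{1/4}$ once $k_0$ is large. In the second, $n/(Ck)\ge2$. In both cases the factor $n^{-C}$ is absorbed in the exponent. ■

## VI. CONCLUSIONS

A team of observers can always reach a local maximum of its visible area by a monotone motion of finite length. For a fixed team size, the required distance is polynomial in the number of vertices. In the worst case it grows exponentially with the team size, and neither a map nor central coordination removes this growth. An algorithm that reaches local maxima with polynomial travel from every initial configuration must sometimes give up visible area.

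Our examples use carefully placed observers and polygons with features of very different sizes. It remains open whether ascents are short for random initial configurations or randomly perturbed polygons. The best constant in the exponent of $\mathcal L(n,k)$ is also unknown.
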